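\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\def\vp{\varphi}
\def\ve{\varepsilon}
\def\la{\lambda}
\def\R{\mathbb R}
\def\cP{\mathcal P}
\def\cC{\mathcal C_0}
\def\cT{\mathcal T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp conditions for almost global convergence of the guiding vector field algorithm for nonholonomic mobile robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guiding vector field (GVF) controller of Kapitanyuk, Proskurnikov and Cao drives a constant-speed unicycle either to a desired path or to the critical set of the function that defines the path. Its authors conjectured that the second outcome has measure zero if the critical set is finite and satisfies a Hessian condition. Under their assumptions, we prove that this is so if and only if every critical point is a saddle. The conjecture therefore fails for every closed path. We then restore almost global convergence by letting the heading gain grow near the critical set, which need only be compact and satisfy the same Hessian condition. The required growth is sharp whenever there is a nondegenerate extremum. Finally, for any smooth simple closed path we give a different feedback, smooth, bounded and memoryless, that converges from every initial state.
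\end{abstract}

\section{Introduction}

Fixed-wing aircraft, marine craft and wheeled vehicles often have to follow a geometric curve at a prescribed speed. In the vector field approach~\cite{Nelson,Lawrence,Goncalves}, one designs a field whose integral curves approach the path and turns the robot's heading towards this field. The main difficulty lies at the critical points, where the field vanishes and gives no heading.

Kapitanyuk, Proskurnikov and Cao~\cite{KPC} analyzed this scheme for a unicycle and a general implicit curve. Their main theorem is a \emph{dichotomy}: every solution tends either to the path or to the critical set. It does not say how often the second alternative occurs. They showed that, under a Hessian condition, almost all integral curves of the field reach the path. They stated as a hypothesis that the same holds for the robot, whose initial heading is arbitrary.

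Later work has extended the dichotomy to three dimensions~\cite{YaoCao} and refined it for the integral curves of real analytic fields~\cite{Refining}. Almost global convergence of nonholonomic robots has been proved for special fields built around a circle~\cite{CVF,Xiao}. For a point robot and a general closed curve, almost global convergence to a thin tube around the curve is proved in~\cite{Smooth}.

Global convergence to a closed path is impossible for the integral curves of a planar GVF. The singularity-free GVF~\cite{SFGVF} overcomes this by adding a path parameter as an extra state. Without extra states, smooth globally convergent controllers for the unicycle are known for circles~\cite{EM08} and strictly convex curves~\cite{EM11}.

In this paper we determine when the second alternative of the dichotomy can be discarded. We keep the three standing assumptions of~\cite{KPC} and prove the following.
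\begin{itemize}
\item The dichotomy holds without the two growth conditions of~\cite{KPC}, and for state-dependent gains (Theorem~\ref{thm:dich}).
\item Under the assumptions of the hypothesis, its conclusion holds exactly when all critical points are saddles, degenerate or not. It is false for every closed path (Corollary~\ref{cor:hyp}).
\item Let the critical set be compact and satisfy the Hessian condition. Then a gain whose integral diverges at the critical set gives almost global convergence (Theorem~\ref{thm:main}). If there is a nondegenerate extremum, this divergence is also necessary (Corollary~\ref{cor:gain}).
\item Every $C^\infty$ simple closed path is globally asymptotically stabilized by a smooth bounded memoryless feedback, built from a diffeomorphism that maps the path to a circle (Theorem~\ref{thm:global}).
\end{itemize}

Section~\ref{sec:setup} states the problem, and Section~\ref{sec:field} describes the field near its critical points. Section~\ref{sec:control} contains the controllers and the main results. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:discuss} relates the proofs to earlier work.

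\section{Problem Setup}\label{sec:setup}

\subsection{The robot and the desired path}

The robot has position $r=(x,y)$, heading $\alpha$, constant speed $u>0$ and control input $\omega$:
\begin{equation}\label{eq:robot}
\dot r=u\,m,\qquad m=(\cos\alpha,\sin\alpha)^\top,\qquad \dot\alpha=\omega .
\end{equation}
The desired path is the nonempty set $\cP=\{\vp=0\}$, where $\vp\in C^2(\R^2)$. We write $n=\nabla\vp$, $H=\nabla^2\vp$, and $\Delta\vp$ for the trace of $H$. The critical set is $\cC=\{n=0\}$. The tracking error is $e=\psi(\vp)$, where $\psi\in C^1(\R)$ is strictly increasing and $\psi(0)=0$.

\subsection{Technical assumptions}

The standing assumptions of~\cite{KPC} are in force everywhere except in Section~\ref{sec:global}, which does not need them.

\begin{assum}\label{as:1}
$\inf\{|e(r)|:\dist(r,\cP)\ge\ve\}>0$ for each $\ve>0$.
\end{assum}
\begin{assum}\label{as:2}
$\dist(\cC,\cP)>0$.
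\end{assum}
\begin{assum}\label{as:3}
$\inf\{|n(r)|:\dist(r,\cC)\ge\ve\}>0$ for each $\ve>0$.
\end{assum}

The following Hessian condition is imposed only where stated.

\smallskip
\noindent\textbf{Condition (H).} \emph{The set $\cC$ is compact, and at each of its points the matrix $eH$ has a negative eigenvalue.}
\smallskip

The hypothesis of~\cite[Sec.~IV-C]{KPC} asserts that if (H) holds and $\cC$ is finite, then the controller~\eqref{eq:law} below, with a constant gain, brings the robot to $\cP$ from almost every initial state.

\section{The Guiding Vector Field and Its Critical Points}\label{sec:field}

\subsection{The field}

Let $\tau$ be the vector $n$ rotated by $-\pi/2$, and fix $k_n>0$. Outside $\cC$, the GVF of~\cite{KPC} is the unit vector $m_d$ along $\tau-k_nen$. Thus $m_d$ is $\tau/|\tau|$ rotated by $-\gamma(\vp)$, where
\[
\gamma(\vp)=\arctan\bigl(k_n\psi(\vp)\bigr)\in(-\pi/2,\pi/2).
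\]
The function $\gamma$ is $C^1$ and strictly increasing, and $\gamma(0)=0$. Let $\delta\in(-\pi,\pi]$ be the angle from $m_d$ to $m$. Then
\begin{equation}\label{eq:beta}
m=\frac{\tau\cos\beta+n\sin\beta}{|n|},\qquad \beta=\delta-\gamma(\vp).
\end{equation}

\subsection{Isolated critical points}\label{sec:local}

\begin{defn}
An isolated critical point at which $H\ne0$ is a \emph{saddle} if the Poincar\'e index of $n$ at this point is $-1$.
\end{defn}

Let $r_*$ be an isolated critical point with $H(r_*)\neq0$. Put $f=\pm(\vp-\vp(r_*))$, with any sign for which $\nabla^2f(r_*)$ has a positive eigenvalue. After a translation and a rotation, $r_*=0$ and $\nabla^2f(0)=\diag(\la,\mu)$, where $\la>0$ and $\la\ge\mu$. Choose a square $Q=[-\ve,\ve]^2$ that contains no other critical point and on which
\begin{equation}\label{eq:Q}
\|\nabla^2f-\diag(\la,\mu)\|\le\la/20 .
\end{equation}
By the implicit function theorem, for small $\ve$ the zeros of $f_x$ in $Q$ form a $C^1$ graph $x=\chi(y)$, with $\chi(0)=\chi'(0)=0$ and $|\chi|<\ve$. Put $h(y)=f(\chi(y),y)$. Then $h'(y)=f_y(\chi(y),y)=\mu y+o(y)$, and $h'(y)\ne0$ for $y\ne0$.

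\begin{lem}\label{lem:local}
The point $r_*$ is a saddle if and only if $yh'(y)<0$ for all $0<|y|\le\ve$. In this case
\begin{equation}\label{eq:PL}
|n|^2\ge1.8\,\la f\quad\text{and}\quad \Delta f\le1.1\,\la\qquad\text{on }Q,
\end{equation}
and for each integer $j\ge1$ the function $f^{-2/3}$ is integrable over
\[
U_j=\{r\in Q:\ 0<|r|^4\le jf(r)\}.
\]
\end{lem}
\begin{IEEEproof}
We have $f_x>0$ to the right of the graph and $f_x<0$ to its left. Following $\nabla f$ around $\partial Q$, we find that its index is $\frac12(\sgn h'(\ve)-\sgn h'(-\ve))$. The fields $n$ and $-n$ have the same index, so the first claim follows.

At a saddle, $h\le0$ and $\mu\le0$. The bound on $\Delta f$ follows from~\eqref{eq:Q}. Since $f_{xx}\ge0.9\la$ and $h(y)=\min_xf(x,y)$, strong convexity gives $f\le f-h\le f_x^2/(1.8\la)$. This proves~\eqref{eq:PL}.

If $x_1$ and $x_2$ lie on the same side of $\chi(y)$, then $|f(x_2,y)-f(x_1,y)|\ge0.45\la(x_2-x_1)^2$. So every horizontal section of $\{0\le f\le a\}\cap Q$ has length $O(a^{1/2})$, uniformly in $y$. On $U_j\cap\{f\le a\}$ we also have $|y|\le(ja)^{1/4}$, so this set has area $O(a^{3/4})$. Since $2/3<3/4$, summation over dyadic values of $a$ proves integrability.
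\end{IEEEproof}

In particular, every critical point with $\det H<0$ is a saddle. A local extremum is never a saddle, because near a saddle $h(y)<0<f(x,0)$ for $x,y\ne0$. Among degenerate points, $x^2-y^4$ has a saddle at the origin, while $x^2+y^3$ and $x^2+y^4$ do not.

\section{The Path Following Controllers}\label{sec:control}

\subsection{GVF steering with a variable gain}

A \emph{gain} is a non-increasing function $g\in C^1(0,\infty)$ such that $g\ge k_\delta$ for a constant $k_\delta>0$ and $pg(p)$ is bounded on $(0,1]$. Let $\omega_d(r,\alpha)$ be the angular velocity of $m_d(r)$ when $\dot r=um$. We consider the controller
\begin{equation}\label{eq:law}
\boxed{\ \omega=\omega_d-g(|n|)\,\delta .\ }
\end{equation}
The controller of~\cite{KPC} is the case $g\equiv k_\delta$. Since $\dot\delta=\omega-\omega_d$ (a right derivative if $\delta=\pi$), the closed loop is
\begin{equation}\label{eq:loop}
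\dot r=u\,\frac{\tau\cos\beta+n\sin\beta}{|n|},\qquad \dot\delta=-g(|n|)\,\delta .
\end{equation}
Its right-hand side is $C^1$ for $r\notin\cC$. Each initial state with $r(0)\notin\cC$ therefore has a unique maximal solution, on an interval $[0,t_*)$. Along it,
\begin{equation}\label{eq:basic}
\dot\vp=u|n|\sin\beta,\qquad |\delta(t)|\le|\delta(0)|\exp(-k_\delta t).
\end{equation}
For fixed $r$ the map $\alpha\mapsto\delta$ is a rotation of the circle, so Lebesgue measure is the same in the variables $(r,\alpha)$ and $(r,\delta)$.

We say that a solution \emph{converges to the path} if $t_*=\infty$ and $\dist(r(t),\cP)\to0$. Then $\delta\to0$ as well. We call a solution \emph{trapped} if $\dist(r(t),\cC)\to0$ as $t\to t_*$, and we denote by $\cT$ the set of initial states of trapped solutions.

\subsection{The dichotomy}

Theorem~1 of~\cite{KPC} requires an exponential bound on $|n|$ and a bound on $\psi'$. Neither is needed.

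\begin{thm}\label{thm:dich}
For any gain, each solution either converges to the path or is trapped, but not both. Along a trapped solution, $\int_0^{t_*}|n|\,dt<\infty$ and $\vp$ has a finite limit $\vp_*\ne0$.
\end{thm}
\begin{IEEEproof}
Assumption~\ref{as:2} makes the alternatives exclusive. If $t_*<\infty$, then $r$ has a limit $r_*$ because $|\dot r|=u$, and $\delta$ has a limit because it is monotone. Maximality forces $r_*\in\cC$, and all claims follow.

Let $t_*=\infty$. Given $c>0$, put $\eta=\frac12\min\{\gamma(c),-\gamma(-c)\}\in(0,\pi/4)$, and choose $T_c$ so that $|\delta|\le\eta$ for $t\ge T_c$. If $|\delta|\le\eta$ and $|\vp|\ge c$, then
\begin{equation}\label{eq:decrease}
\frac{d|\vp|}{dt}=-u|n|\sin\bigl(|\gamma(\vp)|-\delta\sgn\vp\bigr)\le-u|n|\sin\eta,
\end{equation}
because the argument of the sine lies in $[\eta,3\pi/4]$. So after time $T_c$ the solution cannot leave the set $\{|\vp|\le c\}$. If it meets this set after $T_c$ for every $c$, then $\vp\to0$, and it converges to the path by Assumption~\ref{as:1}.

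Otherwise, for some $c$, we have $|\vp|>c$ and~\eqref{eq:decrease} for all $t\ge T_c$. Then $|\vp|$ decreases to a positive limit and $\int^\infty|n|\,dt<\infty$. Suppose that $\dist(r,\cC)\ge2\ve>0$ at arbitrarily large times. Then $\dist(r,\cC)\ge\ve$ on infinitely many disjoint intervals of length $\ve/u$, and the integral diverges by Assumption~\ref{as:3}. This contradiction shows that the solution is trapped.
\end{IEEEproof}

For a trapped solution, let $\delta_*$ and $\beta_*=\delta_*-\gamma(\vp_*)$ be the limits of $\delta$ and $\beta$ as $t\to t_*$.

\begin{lem}\label{lem:sign}
Along a trapped solution, $\sin\beta$ has a constant sign $\sigma\in\{1,-1\}$ for $t$ close to $t_*$. Moreover:
\begin{enumerate}
\item if $|\delta_*|<|\gamma(\vp_*)|$, which holds when $t_*=\infty$, then $\sin\beta_*\ne0$ and $\sigma=-\sgn\vp_*$;
\item if $t_*<\infty$, then $|\sin\beta|\ge c(t_*-t)$ near $t_*$ for some $c>0$.
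\end{enumerate}
\end{lem}
\begin{IEEEproof}
In case 1), $-\beta_*\sgn\vp_*\in(0,\pi)$, which gives the claim. The other claims are clear when $\sin\beta_*\ne0$. If $\sin\beta_*=0$, then $\delta_*\ne0$ and $t_*<\infty$. In the derivative
\begin{equation}\label{eq:betadot}
\dot\beta=-g(|n|)\delta-u\gamma'(\vp)|n|\sin\beta
\end{equation}
the last term tends to zero. Near $t_*$, therefore, $\dot\beta$ has constant sign and $|\dot\beta|\ge k_\delta|\delta_*|/2$. Both remaining claims follow.
\end{IEEEproof}

\subsection{Trapped solutions of measure zero}

In this subsection $\cC$ is compact, so trapped solutions are bounded. Introduce a new time $s$ by $ds=u\,dt/|n|$. On $D=(\R^2\setminus\cC)\times(-\pi,\pi)$, the system~\eqref{eq:loop} becomes
\begin{equation}\label{eq:s}
\frac{dr}{ds}=\tau\cos\beta+n\sin\beta,\qquad \frac{d\delta}{ds}=-\kappa\delta,\qquad \kappa=\frac{|n|\,g(|n|)}{u}.
\end{equation}
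Along a trapped solution $\kappa$ is bounded. Also $s\to\infty$ as $t\to t_*$, since $|n|\to0$ while $|\frac{d}{ds}\ln|n||\le\|H\|$ stays bounded.

Let $\Phi_s$ be the local $C^1$ flow of~\eqref{eq:s}, and let $J_s>0$ be its Jacobian determinant. We have $\operatorname{div}\tau=0$ and $\nabla_r\beta=-\gamma'(\vp)n$. Liouville's formula gives
\begin{equation}\label{eq:J}
\frac{d}{ds}\ln J_s=\Delta\vp\,\sin\beta-\gamma'(\vp)|n|^2\cos\beta-\kappa .
\end{equation}

The next lemma adapts the density method of Rantzer~\cite{Rantzer}. The divergence inequality is required only along the final part of a solution.

\begin{lem}\label{lem:weight}
Let $w:\R^2\to[0,\infty)$ be an integrable Borel function. Consider the trapped solutions along which, for some $c>0$ and all large $s$, the function $w(r(s))$ is positive and $C^1$ in $s$, and
\begin{equation}\label{eq:test}
\frac{d}{ds}\ln w(r(s))+\Delta\vp\,\sin\beta\ge c\,|\sin\beta| .
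\end{equation}
Their initial states form a set of measure zero.
\end{lem}
\begin{IEEEproof}
We first show that, for any integrable Borel function $\varrho\ge0$ on $D$,
\begin{equation}\label{eq:liminf}
\liminf_{s\to\infty}\varrho(\Phi_sz)J_s(z)=0\quad\text{for almost all }z\in\cT\cap D .
\end{equation}
For $z=(r,\delta)$ write $d(z)=\dist(r,\cC)>0$. The set $\cT\cap D$ consists of the points whose flow exists for all $s\ge0$ and satisfies $d(\Phi_sz)\to0$, so it is Borel. It is the union, over integers $j,l\ge1$, of the Borel sets
\[
A_{jl}=\{z\in\cT\cap D:\ d(z)>1/j,\ \ d(\Phi_sz)\le1/j\ \text{for all }s\ge l\}.
\]
A solution starting in $A_{jl}$ is outside $A_{jl}$ for $s\ge l$. As the flow is injective, the sets $\Phi_{il}(A_{jl})$, $i=0,1,\dots$, are disjoint. A change of variables gives
\[
\sum_{i\ge0}\int_{A_{jl}}\varrho(\Phi_{il}z)J_{il}(z)\,dz\le\int_D\varrho<\infty .
\]
Hence the integrands tend to zero almost everywhere on $A_{jl}$, which proves~\eqref{eq:liminf}.

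Now take the integrable functions $\varrho_b=w(r)|\delta|^{-b}$, with rational $b\in(0,1)$. The states with $\delta\in\{0,\pi\}$ have measure zero and can be ignored. Along a solution as in the statement, \eqref{eq:J} and~\eqref{eq:test} give, for large $s$ and some constant $C$,
\[
\frac{d}{ds}\ln\bigl(\varrho_b(\Phi_sz)J_s(z)\bigr)\ge c|\sin\beta|-(1-b)\kappa-C|n|^2 .
\]
By Theorem~\ref{thm:dich}, $\int|n|^2ds=u\int|n|\,dt<\infty$. If $\delta_*\ne0$, then also $\int\kappa\,ds=\ln(\delta(0)/\delta_*)<\infty$. If $\delta_*=0$, then $\sin\beta_*\ne0$ by Lemma~\ref{lem:sign}. Since $\kappa$ is bounded, for $b$ close to $1$ we then have $c|\sin\beta|\ge(1-b)\kappa$ for all large $s$.

In both cases the lower limit in~\eqref{eq:liminf} is positive for some $\varrho_b$. So the initial state belongs to one of countably many null sets.
\end{IEEEproof}

Taking for $w$ the indicator of an open disc that contains $\cC$, we obtain the following.

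\begin{cor}\label{cor:trace}
The trapped solutions with $\liminf_{t\to t_*}\sigma\Delta\vp(r(t))>0$ start in a set of measure zero.
\end{cor}

\begin{lem}\label{lem:saddle}
The solutions whose position tends to a saddle start in a set of measure zero.
\end{lem}
\begin{IEEEproof}
There are at most countably many saddles, so we fix a saddle $r_*$ and a value of $\sigma$. Put $f=-\sigma(\vp-\vp(r_*))$. By~\eqref{eq:basic}, near $t_*$ we have
\[
\dot f=-u|n|\,|\sin\beta|<0,\qquad \Delta\vp\,\sin\beta=-\Delta f\,|\sin\beta| .
\]
Since $f\to0$ along the solution, $f>0$ near $t_*$. If $\nabla^2f(r_*)$ has no positive eigenvalue, then $\sigma\Delta\vp(r_*)=-\Delta f(r_*)>0$, and Corollary~\ref{cor:trace} applies.

Otherwise Lemma~\ref{lem:local} applies to $f$. By~\eqref{eq:PL},
\[
\frac{d}{dt}\sqrt f\le-\frac u2\sqrt{1.8\la}\,|\sin\beta| .
\]
Together with part 1) of Lemma~\ref{lem:sign}, this excludes $t_*=\infty$. Integrating from $t$ to $t_*$ and using part 2), we get
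\[
\sqrt{f(r(t))}\ge c\,(t_*-t)^2\ge c\,u^{-2}|r(t)-r_*|^2
\]
for some $c>0$. So the solution eventually stays in one of the sets $U_j$.

Let $w_j=f^{-2/3}$ on $U_j$ and $w_j=0$ elsewhere. This function is integrable. By~\eqref{eq:PL}, for large $s$,
\[
\frac{d}{ds}\ln w_j+\Delta\vp\,\sin\beta=\Bigl(\frac{2|n|^2}{3f}-\Delta f\Bigr)|\sin\beta|\ge0.1\,\la\,|\sin\beta| .
\]
It remains to apply Lemma~\ref{lem:weight} for each $j$.
\end{IEEEproof}

\subsection{Almost global convergence}

Our main result confines the second alternative of the dichotomy to an explicit region, and removes it for suitable gains.

\begin{thm}\label{thm:main}
Let (H) hold, and let $g$ be a gain.
\begin{enumerate}
\item For almost every initial state, the solution either converges to the path or reaches, in finite time, a critical point $r_*$ that is not a saddle. In the latter case
\begin{equation}\label{eq:radius}
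|r(0)-r_*|\le ut_*\le\frac{u}{k_\delta}\ln\frac{|\delta(0)|}{\arctan(k_n|e(r_*)|)} .
\end{equation}
\item If
\begin{equation}\label{eq:diverge}
\int_0^1g(p)\,dp=\infty,
\end{equation}
then the solution converges to the path for almost every initial state.
\item If every critical point is a local maximum of $|e|$, then 1) and 2) hold for every initial state with $r(0)\notin\cC$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For a trapped solution, let $K$ be the set of limit points of $r(t)$ as $t\to t_*$. It is a nonempty compact connected subset of $\cC$, on which $\vp=\vp_*$. If $K$ contains a saddle, it consists of this point alone, because saddles are isolated. By Lemma~\ref{lem:saddle} we may discard these solutions.

For the other trapped solutions, $\det H\ge0$ on $K$. By (H), the matrix $eH$ is then negative semidefinite and nonzero on $K$, so $\vp_*\Delta\vp<0$ on $K$. By Corollary~\ref{cor:trace} we may also discard those with $\sigma=-\sgn\vp_*$. For all remaining trapped solutions, Lemma~\ref{lem:sign} gives
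\begin{equation}\label{eq:terminal}
|\delta_*|\ge|\gamma(\vp_*)|>0 .
\end{equation}
With~\eqref{eq:basic}, this yields $t_*<\infty$ and~\eqref{eq:radius}, which proves 1).

Along any trapped solution, $|\frac{d}{dt}|n||\le Lu$, where $L$ bounds $\|H\|$ along the solution. Since $|n|\to0$, condition~\eqref{eq:diverge} implies
\[
\int_0^{t_*}g(|n|)\,dt\ge\frac1{Lu}\int_0^{|n(r(0))|}g(p)\,dp=\infty .
\]
Hence $\delta_*=0$ by~\eqref{eq:loop}. No trapped solution satisfies~\eqref{eq:terminal}, and 2) follows.

In case 3) there are no saddles. Moreover, $\sigma=-\sgn\vp_*$ would give $|\vp(r(t))|>|\vp_*|$ for all $t$ near $t_*$. This is impossible, as the points of $K$ are local maxima of $|\vp|$. So no solution was discarded.
\end{IEEEproof}

\begin{remark}\label{rem:gain}
For any $k_1,\ve>0$, condition~\eqref{eq:diverge} holds for the gain
\[
g(p)=k_\delta+\frac{k_1}{p}\bigl(\max\{0,1-p/\ve\}\bigr)^2 .
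\]
By Assumption~\ref{as:3}, for small $\ve$ this changes the controller of~\cite{KPC} only in an arbitrarily small neighborhood of $\cC$. It needs no extra state and no knowledge of where the critical points are. The added term is $O(1/|n|)$, as $\omega_d$ already is.
\end{remark}

\begin{remark}
The eigenvalue condition in (H) cannot be dropped. At a nondegenerate critical point $r_*$ where it fails, $|\vp|$ has a strict local minimum. By~\eqref{eq:decrease} with $c=|\vp(r_*)|$, all solutions that start near $r_*$ with small $|\delta|$ stay near $r_*$. They are trapped, whatever the gain.
\end{remark}

\subsection{Open sets of trapped solutions}

We now show that the exceptional case in part 1) of Theorem~\ref{thm:main} does occur.

\begin{thm}\label{thm:open}
Let $r_*$ be an isolated critical point with $H(r_*)\ne0$ that is not a saddle. Suppose that either
\begin{enumerate}
\item $\det H(r_*)>0$ and $\int_0^1g(p)\,dp<\infty$, or
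\item $\det H(r_*)=0$ and $g$ is bounded.
\end{enumerate}
Then the robot reaches $r_*$ in finite time from a nonempty open set of initial states. In case 1), this set can be chosen so that the continuous heading angle satisfies $|\alpha(t)|\to\infty$ as $t\to t_*$.
\end{thm}
\begin{IEEEproof}
\emph{Case 1).} Choose $\varsigma\in\{1,-1\}$ and a closed disc $B$ centered at $r_*$ so that $f=\varsigma(\vp-\vp(r_*))$ satisfies $\la I\le\nabla^2f\le LI$ on $B$, with $\la>0$. Put $p=\sqrt{2\la f}$. Strong convexity gives
\[
\la|r-r_*|\le p\le|n|\le L|r-r_*|\qquad\text{on }B .
\]
Fix $b\in(0,\pi/8)$ with $\la\cos4b>L\sin4b$. Let $p_0>0$ be such that $p_0/\la$ is less than the radius of $B$. Consider the initial states with
\begin{equation}\label{eq:openset}
r\in B,\qquad 0<p<p_0,\qquad 2b<-\varsigma\beta<3b .
\end{equation}
As long as $b\le-\varsigma\beta\le4b$, we have $\dot p=\la\dot f/p\le-\la u\sin b$, so $r$ stays in $B$. Also $|\dot\delta|\le\pi g(p)$, because $g$ is non-increasing. Therefore
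\begin{equation}\label{eq:drift}
|\beta(t)-\beta(0)|\le\frac{\pi}{\la u\sin b}\int_0^{p_0}g(p)\,dp+Cp_0^2,
\end{equation}
where $C=\max_B|\gamma'(\vp)|/(2\la)$. Take $p_0$ so small that the right-hand side is less than $b$. Then the bounds on $\beta$ hold on all of $[0,t_*)$. Hence $t_*\le p_0/(\la u\sin b)$, and $r$ tends to the only critical point in $B$.

Since $\dot n=uHm$, the vector $n$ rotates at a rate whose modulus is
\[
\frac{u\,|\tau^\top Hm|}{|n|^2}\ge\frac{u(\la\cos4b-L\sin4b)}{|n|}\ge\frac{\la\cos4b-L\sin4b}{L\,(t_*-t)} .
\]
This rate has constant sign, and its integral diverges. The angle $\beta$ from $\tau$ to $m$ is bounded, so $|\alpha|\to\infty$.

\emph{Case 2).} We use the notation of Section~\ref{sec:local}, with $\mu=0$. By Lemma~\ref{lem:local}, after a rotation by $\pi$ if needed, $h'(y)>0$ for $y>0$. The open set
\[
G=\{r\in\operatorname{int}Q:\ y>0,\ |f_x|<f_y\}
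\]
contains the points $(\chi(y),y)$ with $0<y<\ve$, so it has points arbitrarily close to the origin. Let $\theta$ be the angle from $-\nabla f$ to $m=(m_1,m_2)$. It differs from $\beta$ by a constant. By~\eqref{eq:betadot}, $|\dot\theta|$ is uniformly bounded while $r\in Q$.

Take $r(0)\in G$ and $|\theta(0)|<\pi/24$. We claim that the solution stays in $G$ as long as $r\in\operatorname{int}Q$ and $|\theta|\le\pi/12$. It cannot leave through a point $(x,0)$ with $x\ne0$, because $|f_x|>|f_y|$ there by~\eqref{eq:Q}. At a point where $f_y=\pm f_x>0$, we have $\pm m_1\le-\sin(\pi/4-\pi/12)=-1/2$, and so
\[
\frac{d}{dt}(f_y\mp f_x)\ge u\la\Bigl(\frac12-\frac{\sqrt2}{20}\Bigr)>0 .
\]
The solution cannot leave there either, which proves the claim.

In $G$, for $|\theta|\le\pi/12$, we have $\dot y\le-u\cos(\pi/4+\pi/12)=-u/2$. So this motion lasts at most $2y(0)/u$. If $r(0)$ is close enough to the origin, then in this time $r$ cannot reach $\partial Q$ and $|\theta|$ cannot reach $\pi/12$. Thus $t_*\le2y(0)/u$ and $r(t)\to r_*$.
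\end{IEEEproof}

In case 1) the state has no limit at $t_*$. These solutions therefore cannot be continued, however the controller is defined on $\cC$. The next corollary settles the hypothesis of~\cite{KPC} under its exact assumptions.

\begin{cor}\label{cor:hyp}
Let (H) hold, let $\cC$ be finite, and let $g\equiv k_\delta$.
\begin{enumerate}
\item The solution converges to the path for almost every initial state if and only if every critical point is a saddle.
\item If $\cP$ contains a simple closed curve, then $\cT$ has nonempty interior for all $u,k_n,k_\delta>0$.
\item If $\det H>0$ at some critical point and $u/k_\delta\le1$, then the measure of $\cT$ lies between $c_1(u/k_\delta)^2$ and $c_2(u/k_\delta)^2$. The constants $c_1,c_2>0$ depend only on $\vp$, $\psi$ and $k_n$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
By (H), $H\ne0$ on $\cC$, and a critical point that is not a saddle has $\det H\ge0$. So 1) follows from Theorems~\ref{thm:main} and~\ref{thm:open}.

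Inside a simple closed curve in $\cP$, the function $\vp$ is not identically zero, by Assumption~\ref{as:2}. It has a local extremum there, which is not a saddle. Theorem~\ref{thm:open} gives 2).

The upper bound in 3) follows from~\eqref{eq:radius}. For the lower bound, \eqref{eq:drift} allows $p_0=cu/k_\delta$ with a small constant $c$. The set~\eqref{eq:openset} has measure at least $\pi b(p_0/L)^2$.
\end{IEEEproof}

Part 2) of Theorem~\ref{thm:main} and case 1) of Theorem~\ref{thm:open} together show that~\eqref{eq:diverge} is sharp.

\begin{cor}\label{cor:gain}
Let (H) hold, and let $\det H>0$ at some critical point. A gain $g$ gives convergence to the path for almost every initial state if and only if $\int_0^1g(p)\,dp=\infty$.
\end{cor}

\subsection{A globally convergent controller for closed paths}\label{sec:global}

The law~\eqref{eq:law} uses only local data of $\vp$, but it is singular on $\cC$. With global information about a closed path, one can remove both the singularity and the exceptional initial states.

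Let $\cP$ be a $C^\infty$ embedded closed curve. We use the following standard fact: there is an orientation-preserving $C^\infty$ diffeomorphism $F$ of $\R^2$, equal to the identity outside a compact set, that maps $\cP$ onto the unit circle. It follows from the smooth Schoenflies theorem and the disc theorem~\cite{Hirsch,Palais}. Put
\[
q=F(r),\qquad a=DF(r)\,m,\qquad \nu=a/|a| .
\]
Let $\varsigma=1$ for counterclockwise motion and $\varsigma=-1$ for clockwise motion. Let $\Gamma\subset\R^2\times S^1$ be the set of states in which $r\in\cP$ and $m$ is tangent to $\cP$ in the chosen direction. Define
\begin{equation}\label{eq:global}
\boxed{\ \omega=\frac{u}{\det DF}\Bigl(\varsigma|a|^3\bigl(1+\tanh(q^\top\nu)\bigr)-\det\bigl(a,D^2F[m,m]\bigr)\Bigr).\ }
\end{equation}

\begin{thm}\label{thm:global}
For every $C^\infty$ embedded closed curve $\cP$, the feedback~\eqref{eq:global} is smooth and bounded on $\R^2\times S^1$. It makes $\Gamma$ globally asymptotically stable for the constant-speed robot~\eqref{eq:robot}.
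\end{thm}
\begin{IEEEproof}
The feedback is smooth because $\det DF>0$ and $a\ne0$. It is bounded because $F$ is the identity outside a compact set.

Write $v^\perp$ for the vector $v$ rotated by $\pi/2$. We have $\dot q=u|a|\nu$ and $\dot a=uD^2F[m,m]+\omega\,DF\,m^\perp$. Since $\det(a,DF\,m^\perp)=\det DF$, it follows that
\[
\dot\nu=\frac{\det(a,\dot a)}{|a|^2}\,\nu^\perp=\varsigma u|a|\bigl(1+\tanh(q^\top\nu)\bigr)\nu^\perp .
\]
Put $\xi=q+\varsigma\nu^\perp$, so that $\xi^\top\nu=q^\top\nu$. Then
\[
\dot\xi=-u|a|\tanh(\xi^\top\nu)\,\nu,\qquad \frac{d}{dt}\frac{|\xi|^2}{2}=-u|a|\,(\xi^\top\nu)\tanh(\xi^\top\nu)\le0 .
\]
The function $|\xi|$ vanishes exactly on $\Gamma$. Its sublevel sets are compact, since $|\xi|\ge|F(r)|-1$. So all solutions are bounded and exist for all $t\ge0$, and $\Gamma$ is stable.

If $\xi^\top\nu\equiv0$ along a solution, then $\xi$ is constant while $\nu$ rotates at a nonzero rate. This forces $\xi=0$. By LaSalle's invariance principle, every solution tends to $\Gamma$.
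\end{IEEEproof}

\section{Examples}\label{sec:examples}

\subsection{The circle}

A counterexample to the hypothesis can be checked by hand. Let $\vp=x^2+y^2-1$, $e=\vp$, $u=k_n=1$ and $g\equiv1$. The radius $\rho=|r|$ satisfies $\dot\rho=\sin\beta$, where $\beta=\delta+\arctan(1-\rho^2)$.

Take $0<\rho(0)<0.1$ and $-2.2<\delta(0)<-2$. For $t\le0.2$ and $\rho\le0.1$ we have $-1.42<\beta<-0.84$, so $\dot\rho<-1/2$. All these solutions hit the center before $t=0.2$. With the gain of Remark~\ref{rem:gain}, every solution that starts off the center converges to the circle.

\subsection{The ellipse and the Cassini oval}

The experiments in~\cite{KPC} use $u=50$ pixels per second, $k_n=3$ and $k_\delta=2$. Their ellipse has semiaxes of $400$ and $200$ pixels, and $|e|=1.6$ at its center. By part 3) of Theorem~\ref{thm:main}, the original controller converges from every position more than $21$ pixels from the center, with any heading. By Theorem~\ref{thm:open}, it fails on an open set of states inside this small disc.

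For their Cassini oval, the center is a saddle and the two foci are nondegenerate extrema with $|e|\approx1.19$. Almost all trapped solutions start within $23$ pixels of a focus. The gain of Remark~\ref{rem:gain} gives almost global convergence, and~\eqref{eq:global} gives global convergence.

The map $F$ is easy to construct for this oval, as for any smooth curve $\rho=\rho_0(\vartheta)>0$ in polar coordinates. Take a smooth function $\zeta$ with compact support in $(0,\infty)$, equal to $1$ on an interval that contains $1$ and the range of $\rho_0$. Then $F$ is the time-one map of the field $-\zeta(|r|)\ln(\rho_0(\vartheta))\,r$.

\section{Discussion}\label{sec:discuss}

\subsection{Relation to previous work}

The field, the constant-gain controller and the dichotomy are due to~\cite{KPC}. The last step in our proof of Theorem~\ref{thm:dich} is Lemma~1 of that paper. The almost global result of~\cite{KPC} concerns solutions with $\delta\equiv0$, which form a null set of robot states. When $\cC\ne\emptyset$, the explicit convergence region given there for other headings lies in $\{|e|<\inf_{\cC}|e|\}$. For finite $\cC$ satisfying (H), estimate~\eqref{eq:radius} excludes only a null set and a disc around each critical point that is not a saddle.

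Density arguments for almost global convergence go back to~\cite{Rantzer}, and are applied to a first-order guidance field in~\cite{Smooth}. Here the heading error may stay nonzero up to the moment of arrival, and saddles may be degenerate. The weights $w_j$ in Lemma~\ref{lem:saddle} handle both difficulties with only $C^2$ regularity. State-dependent heading gains are used in~\cite{CVF,Xiao} to meet curvature bounds. A gain inversely proportional to a range is used in~\cite{WangKrstic} to keep that range positive in a pursuit--evasion problem.

Theorem~\ref{thm:global} combines two known ideas. One is to stabilize a circle by driving the robot's center of rotation to the center of the circle~\cite{Sepulchre,EM08}. The other is to warp a circle into another curve, which is done for planar fields in~\cite{Lawrence}. We warp the heading together with the position and then restore the constant speed. This removes the convexity requirement of~\cite{EM11} and needs no extra state of the kind used in~\cite{SFGVF}. The impossibility theorem of~\cite{SFGVF} does not apply, because the closed loop evolves on $\R^2\times S^1$.

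\subsection{Limitations and further extensions}

Like the original controller, \eqref{eq:law} may demand large turn rates near $\cC$. The feedback~\eqref{eq:global} is bounded, but its bound depends on $F$. We have not determined whether a smooth globally stabilizing feedback exists for every turn rate limit above $u$ times the maximal curvature of the path. Our measure estimates also do not cover unbounded critical sets, or critical points at which $H=0$.

\section{Conclusions}

For finite critical sets satisfying the Hessian condition, the constant-gain GVF controller converges almost globally exactly when all critical points are saddles, and so never for a closed path. A gain with divergent integral gives almost global convergence for all compact critical sets satisfying that condition. For smooth simple closed paths, a smooth bounded memoryless feedback gives convergence from every initial state.

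\begin{thebibliography}{99}
\bibitem{Nelson} D.~R. Nelson, D.~B. Barber, T.~W. McLain, and R.~W. Beard, ``Vector field path following for miniature air vehicles,'' \emph{IEEE Trans. Robot.}, vol.~23, 2007.
\bibitem{Lawrence} D.~A. Lawrence, E.~W. Frew, and W.~J. Pisano, ``Lyapunov vector fields for autonomous unmanned aircraft flight control,'' \emph{J. Guid. Control Dyn.}, vol.~31, 2008.
\bibitem{Goncalves} V.~M. Gon\c{c}alves \emph{et al.}, ``Vector fields for robot navigation along time-varying curves in $n$-dimensions,'' \emph{IEEE Trans. Robot.}, vol.~26, 2010.
\bibitem{KPC} Y.~A. Kapitanyuk, A.~V. Proskurnikov, and M.~Cao, ``A guiding vector-field algorithm for path-following control of nonholonomic mobile robots,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~26, no.~4, pp.~1372--1385, 2018; arXiv:1610.04391.
\bibitem{YaoCao} W.~Yao and M.~Cao, ``Path following control in 3D using a vector field,'' \emph{Automatica}, vol.~117, 2020; arXiv:1911.02304.
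\bibitem{Refining} W.~Yao, B.~Lin, \emph{et al.}, ``Refining dichotomy convergence in vector-field guided path-following control,'' in \emph{Proc. European Control Conf.}, 2021.
\bibitem{CVF} ``Curvature-constrained vector field for motion planning of nonholonomic robots,'' arXiv:2504.02852, 2025.
\bibitem{Xiao} Z.~Xiao \emph{et al.}, ``Finite-time curvature-constrained vector field for saturation-free motion planning of nonholonomic robots,'' arXiv:2607.17542, 2026.
\bibitem{Smooth} V.~M. Gon\c{c}alves, P.~Wu, A.~Rezende, and W.~Yao, ``Constructive infinitely differentiable guidance vector fields for robotic control,'' arXiv:2611.24424, 2026.
\bibitem{SFGVF} W.~Yao, H.~Garcia de Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, 2021; arXiv:2012.01826.
\bibitem{EM08} M.~I. El-Hawwary and M.~Maggiore, ``Global path following for the unicycle and other results,'' in \emph{Proc. American Control Conf.}, 2008.
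\bibitem{EM11} M.~I. El-Hawwary and M.~Maggiore, ``Case studies on passivity-based stabilisation of closed sets,'' \emph{Int. J. Control}, vol.~84, 2011.
\bibitem{Rantzer} A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Syst. Control Lett.}, vol.~42, 2001.
\bibitem{Hirsch} M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976, Chs.~8--9.
\bibitem{Palais} R.~S. Palais, ``Extending diffeomorphisms,'' \emph{Proc. Amer. Math. Soc.}, vol.~11, 1960.
\bibitem{WangKrstic} B.~Wang and M.~Krstic, ``Nonholonomic directional pursuit and evasion: Global feedbacks,'' arXiv:2606.21742, 2026.
\bibitem{Sepulchre} R.~Sepulchre, D.~A. Paley, and N.~E. Leonard, ``Stabilization of planar collective motion: All-to-all communication,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\end{thebibliography}

\end{document}
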